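# A short proof of the margin bound for multisource adaptation ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the learning guarantee for AdaME (Yak et al., 2022), a margin bound for gated ensembles that holds for all mixtures of the source domains at once. The existing proof relies on the deep boosting theorem, and hence on a random approximation of the ensemble. We avoid that approximation by keeping the complexity penalty inside the supremum, where contraction makes the problem linear in the ensemble weights. The proof is self-contained apart from McDiarmid's inequality. It also halves the coefficient of the Rademacher complexities and gives an explicit remainder with no logarithm of the sample sizes.

## 1 Introduction

In multi-source adaptation, a learner observes labeled data from several domains and is evaluated on an unknown mixture of them. Cortes et al. (2021) studied boosting for this problem, with base predictors weighted by a domain classifier. Yak et al. (2022) replaced that classifier with a learned gate. Their main theorem charges each base family for its Rademacher complexity in proportion to its weight in the ensemble. This paper gives a simpler proof of that theorem.

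Margin bounds for ensembles were proved by Schapire et al. (1998) through random approximation, and by Koltchinskii and Panchenko (2002) through symmetrization and contraction. The deep boosting theorem (Cortes et al., 2014) combines the two methods to obtain a weight-dependent bound. It was extended to multi-class problems (Kuznetsov et al., 2014) and applied to neural networks (Cortes et al., 2017). Yak et al. (2022) apply it to each domain in turn. We know of no other proof of their result.

The individual tools that we use are known. Contraction with an additive term inside the supremum is due to Meir and Zhang (2003), following Ledoux and Talagrand (1991). The closest argument to ours is that of Maurer et al. (2014, Lemma 1), who use concentration to bound the complexity of a union by that of its most complex member plus a logarithmic term. We center each member at its own mean instead. Mohri et al. (2019) apply McDiarmid's inequality to a weighted sum over domains, as we do, and then take a union bound over a cover of the mixture weights.

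This paper makes three contributions. (1) It obtains the weight-dependent bound from a single pass through the standard symmetrization argument, without the deep boosting theorem or its approximation step. (2) It reduces the coefficient $8/\rho$ to $4/\rho$ and removes the logarithms of the sample sizes. (3) It uses a short rounding argument to reach the remainder stated by Yak et al. (2022), of order $(\sum_k\lambda_k^2/m_k)^{1/2}$, with no hidden dependence on the number of domains.

## 2 Our approach

### 2.1 Learning scenario

There are $p$ distributions $\mathcal D_1,\dots,\mathcal D_p$ on $\mathcal X\times\{-1,+1\}$. The samples $S_k\sim\mathcal D_k^{m_k}$ are independent. Sample $S_k$ has points $z_{k,i}=(x_{k,i},y_{k,i})$, $i\in[m_k]$, and empirical distribution $\widehat{\mathcal D}_k$. For $\lambda$ in the simplex $\Delta$, put $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ and $\overline{\mathcal D}_\lambda=\sum_k\lambda_k\widehat{\mathcal D}_k$. The loss and the margin loss are
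$$
\mathcal L(\mathcal D,f)=\mathbb P_{(x,y)\sim\mathcal D}[yf(x)\le0],\qquad
\mathcal L_\rho(\mathcal D,f)=\mathbb P_{(x,y)\sim\mathcal D}[yf(x)\le\rho].
$$

Domain $l$ comes with $N_l\ge1$ nonempty families $\mathcal H^l_1,\dots,\mathcal H^l_{N_l}$ of functions $\mathcal X\to[-1,1]$. Their total number is $N=\sum_lN_l\ge p$, written $N_p$ by Yak et al. The gates form a nonempty family $\mathcal G$ of functions $g\colon[p]\times\mathcal X\to[0,1]$. Let
$$
\mathcal J^l_r=\{g(l,\cdot)\,h: g\in\mathcal G,\ h\in\mathcal H^l_r\},\qquad
\mathcal F=\operatorname{conv}\Big(\bigcup_{l,r}\mathcal J^l_r\Big).
$$
Grouping the terms of an ensemble by family, we write each $f\in\mathcal F$ as
$$
f=\sum_{l=1}^p\sum_{r=1}^{N_l}\alpha_{l,r}f_{l,r},\qquad
f_{l,r}\in\operatorname{conv}(\mathcal J^l_r),\quad \alpha_{l,r}\ge0,\quad\sum_{l,r}\alpha_{l,r}=1. \tag{1}
$$
Statements about all $f$, and suprema over $f$, range over all such representations. As usual, suprema are assumed measurable.

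With independent uniform signs $\sigma_{k,i}$, the Rademacher complexity of a family $\mathcal U$ on domain $k$ is
$$
\mathfrak R_{m_k}(\mathcal U)=\frac1{m_k}\,\mathbb E\sup_{u\in\mathcal U}\sum_{i=1}^{m_k}\sigma_{k,i}u(x_{k,i})\ \ge 0 .
$$
For the gates we set $\mathfrak R_{m_k}(\mathcal G)=\max_l\mathfrak R_{m_k}(\{g(l,\cdot):g\in\mathcal G\})$. Pooling the coordinates $l$ into one family, or using the vector-valued complexity, gives a value at least as large. Our bound therefore covers those conventions too.

### 2.2 Learning guarantees

**Theorem 1.** *Let $\rho>0$, $\delta\in(0,1)$ and $b=\min\{1,1/\rho\}$. With probability at least $1-\delta$, every $f\in\mathcal F$ and every $\lambda\in\Delta$ satisfy*
$$
\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)
+\sum_{k=1}^p\lambda_k\frac4\rho\Big(\mathfrak R_{m_k}(\mathcal G)+\sum_{l=1}^p\sum_{r=1}^{N_l}\alpha_{l,r}\mathfrak R_{m_k}(\mathcal H^l_r)\Big)
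+\frac2\rho\sum_{k=1}^p\sqrt{\frac{\lambda_k^2}{m_k}\log N}+C, \tag{2}
$$
*where*
$$
C=\Big(\frac4\rho\sqrt{2\log N}+b\sqrt{2\log(1/\delta)}\Big)\sqrt{\sum_{k=1}^p\frac{\lambda_k^2}{m_k}} .
$$

Theorem 1 of Yak et al. (2022) is Eq. 2 with $8/\rho$ in place of $4/\rho$, and with a remainder specified only as $\widetilde O\big(\frac1\rho\sqrt{\sum_k(\lambda_k^2/m_k)\log N}\big)$. It therefore follows from the theorem above.

Appendix A gives the complete proof. The idea is to subtract the weighted complexity from the generalization gap before taking the supremum over $f$. This penalty does not depend on the sample, so it passes through symmetrization and contraction. What remains is at most
$$
\sum_{l,r}\alpha_{l,r}\big(Y_{l,r}-\mathbb E Y_{l,r}\big)\le\max_{l,r}\big(Y_{l,r}-\mathbb E Y_{l,r}\big),
$$
where $Y_{l,r}$ is a weighted sum of Rademacher suprema over $\mathcal J^l_r$. The ensemble weights have disappeared, and only a maximum of $N$ centered sub-Gaussian variables is left.

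### 2.3 Comparison with the earlier proof

With the deep boosting theorem unfolded, the earlier proof has the following steps.

1. Prove the standard margin bound by symmetrization, contraction and McDiarmid's inequality.
2. For each allocation of $q$ terms among the $N$ families, apply that bound to the class of $q$-term averages with that allocation.
3. Take a union bound over the at most $N^q$ allocations.
4. Approximate $f$ by a random $q$-term average, and transfer both the true and the empirical loss back to $f$ by Hoeffding's inequality.
5. Tune $q$ to balance the errors of steps 3 and 4.
6. Combine the domains and separate the gates from the base predictors.

Our proof replaces steps 2–5 with the bound on a maximum in Eq. 4 below.

It also gets more from step 6. Averaging the per-domain deep boosting bounds gives a remainder of order $\sum_k\lambda_k/\sqrt{m_k}$, which can exceed the stated $(\sum_k\lambda_k^2/m_k)^{1/2}$ by a factor $\sqrt p$. Our rounding step serves only to remove this factor. If the factor is absorbed into $\widetilde O$, as the earlier derivation requires, that step can be skipped. A union bound in Eq. 5 over the $p$ unit vectors already yields Eq. 2 with $C$ replaced by
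$$
\Big(\frac{2(\sqrt2-1)}\rho\sqrt{\log N}+b\sqrt{\tfrac12\log(p/\delta)}\Big)\sum_{k=1}^p\frac{\lambda_k}{\sqrt{m_k}} .
$$

## 3 Conclusions

The AdaME guarantee follows from the ordinary Rademacher argument once the complexity penalty is placed inside the supremum. Each family is then centered at its own complexity, which is why the bound involves a weighted average of complexities instead of the largest one. Dropping the random approximation shortens the proof, and it also removes the factor of two and the sample-size logarithm that the approximation introduced.

## References

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

C. Cortes, M. Mohri, and U. Syed. Deep boosting. In *ICML*, 2014.

C. Cortes, G. DeSalvo, and M. Mohri. Learning with rejection. In *ALT*, 2016.

C. Cortes, X. Gonzalvo, V. Kuznetsov, M. Mohri, and S. Yang. AdaNet: Adaptive structural learning of artificial neural networks. In *ICML*, 2017.

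C. Cortes, M. Mohri, D. Storcheus, and A. T. Suresh. Boosting with multiple sources. In *NeurIPS*, 2021.

G. DeSalvo, M. Mohri, and U. Syed. Learning with deep cascades. In *ALT*, 2015.

V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 2002.

V. Kuznetsov, M. Mohri, and U. Syed. Multi-class deep boosting. In *NIPS*, 2014.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Maurer, M. Pontil, and B. Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. In *COLT*, 2014.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. In *ICML*, 2019.

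R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

S. Yak, X. Gonzalvo, C. Cortes, and M. Mohri. AdaME: Adaptive learning of multisource adaptation ensembles. In *NeurIPS Workshop on Distribution Shifts*, 2022.

## A Proof of Theorem 1

We use McDiarmid's inequality in its two standard forms (McDiarmid, 1989; Boucheron et al., 2013, Theorem 6.2 and its proof). Let $V$ be a function of finitely many independent variables that changes by at most $d_i$ when only the $i$-th variable changes. If $v=\sum_id_i^2>0$, then for all $s,t>0$,
$$
\mathbb E\,e^{s(V-\mathbb EV)}\le e^{s^2v/8},\qquad \mathbb P[V\ge\mathbb EV+t]\le e^{-2t^2/v}. \tag{3}
$$
We also use two known elementary lemmas, which are proved at the end.

*Proof.* Write $j$ for the $N$ pairs $(l,r)$, and $\|\cdot\|$ for the Euclidean norm. Let
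$$
\phi_f(x,y)=\min\{1,\max\{0,1-yf(x)/\rho\}\}
$$
be the ramp loss. It lies between the indicators of $yf(x)\le0$ and $yf(x)\le\rho$. Since $|f|\le1$, it takes values in $[1-b,1]$. Define
$$
\tau=\frac2\rho\sqrt{\log N},\qquad
Z_k(f)=\sqrt{m_k}\,\Big(\mathbb E_{\mathcal D_k}\phi_f-\mathbb E_{\widehat{\mathcal D}_k}\phi_f-\frac2\rho\sum_j\alpha_j\mathfrak R_{m_k}(\mathcal J_j)\Big).
$$

**Fixed domain weights.** Fix a nonzero $n\in\{0,1,2,\dots\}^p$ and put $c_k=n_k/\sqrt{m_k}$, so that $\sum_{k,i}c_k^2=\|n\|^2$. Let
$$
\Psi_n=\sup_f\sum_kn_kZ_k(f),\qquad
Y_j=\sum_kc_k\sup_{u\in\mathcal J_j}\sum_i\sigma_{k,i}u(x_{k,i}),\qquad
A(f)=\sum_j\alpha_j\,\mathbb EY_j .
$$
Note that $\mathbb EY_j=\sum_kn_k\sqrt{m_k}\,\mathfrak R_{m_k}(\mathcal J_j)$. With an independent copy $(z'_{k,i})$ of the sample,
$$
\begin{aligned}
\mathbb E\Psi_n
&=\mathbb E\sup_f\Big[\sum_{k,i}c_k\big(\mathbb E_{\mathcal D_k}\phi_f-\phi_f(z_{k,i})\big)-\frac2\rho A(f)\Big]\\
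&\le\mathbb E\sup_f\Big[\sum_{k,i}\sigma_{k,i}c_k\big(\phi_f(z'_{k,i})-\phi_f(z_{k,i})\big)-\frac2\rho A(f)\Big]\\
&\le\frac2\rho\,\mathbb E\sup_f\Big[\sum_{k,i}\sigma_{k,i}c_k\,\rho\,\phi_f(z_{k,i})-A(f)\Big]\\
&\le\frac2\rho\,\mathbb E\sup_f\Big[\sum_{k,i}\sigma_{k,i}c_kf(x_{k,i})-A(f)\Big]\\
&\le\frac2\rho\,\mathbb E\max_j\,(Y_j-\mathbb EY_j).
\end{aligned}
$$
The first inequality uses Jensen's inequality and the exchangeability of each pair $z_{k,i},z'_{k,i}$. The second splits the supremum in two and gives each part half of the penalty. The third is Lemma 1 for a fixed sample, since $\rho|\phi_f(x,y)-\phi_{f'}(x,y)|\le|f(x)-f'(x)|$. The last holds because Eq. 1 and $c_k\ge0$ give $\sum_{k,i}\sigma_{k,i}c_kf(x_{k,i})\le\sum_j\alpha_jY_j$.

Changing one pair $(\sigma_{k,i},x_{k,i})$ changes $Y_j$ by at most $2c_k$. By Jensen's inequality and Eq. 3,
$$
\mathbb E\max_j(Y_j-\mathbb EY_j)\le\inf_{s>0}\frac1s\log\sum_j\mathbb E\,e^{s(Y_j-\mathbb EY_j)}
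\le\inf_{s>0}\Big(\frac{\log N}s+\frac{s\|n\|^2}2\Big)=\|n\|\sqrt{2\log N}. \tag{4}
$$
Thus $\mathbb E\Psi_n\le\sqrt2\,\tau\|n\|$. Changing $z_{k,i}$ changes $\Psi_n$ by at most $bc_k$, so Eq. 3 gives, for all $t>0$,
$$
\mathbb P\big[\Psi_n\ge(\sqrt2\,\tau+t)\|n\|\big]\le e^{-2t^2/b^2}. \tag{5}
$$

**Rounding.** Let $\epsilon=b\sqrt{\frac12\log(1/\delta)}$ and $B=2(\sqrt2\,\tau+\epsilon)$. We claim that, with probability at least $1-\delta$,
$$
\sum_kw_kZ_k(f)\le\tau\sum_kw_k+B\|w\|\qquad\text{for all } f\in\mathcal F,\ w\in[0,\infty)^p. \tag{6}
$$
If $N=1$, then $p=1$ and $\tau=0$, and the claim follows from Eq. 5 with $n=1$ and $t=\epsilon$.

Now let $N\ge2$. Whenever $\tau\|n\|>B$, the number $t=\epsilon+\tau\|n\|/2$ satisfies $\sqrt2\,\tau+t\le\tau\|n\|$. Since $b\le1/\rho$ and $n_k^2\ge n_k$, Eq. 5 gives
$$
\mathbb P\big[\Psi_n\ge\tau\|n\|^2\big]\le e^{-2\epsilon^2/b^2}\,e^{-\rho^2\tau^2\|n\|^2/2}\le\delta\,N^{-2(n_1+\dots+n_p)} .
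$$
Over all nonzero $n$, the right side sums to $\delta\big((1-N^{-2})^{-p}-1\big)$. This is at most $\delta$, because $(1-N^{-2})^p\ge1-p/N^2\ge1/2$. Hence, with probability at least $1-\delta$, we have $\Psi_n<\tau\|n\|^2$ for every $n$ with $\tau\|n\|>B$.

On this event, take any $f$ and set $n_k=\lfloor\max\{Z_k(f),0\}/\tau\rfloor$. Then $\sum_kn_kZ_k(f)\ge\tau\|n\|^2$, which forces $\tau\|n\|\le B$. Since $Z_k(f)\le\tau+\tau n_k$, the Cauchy–Schwarz inequality gives Eq. 6.

**Conclusion.** Take $w_k=\lambda_k/\sqrt{m_k}$ in Eq. 6, so that $B\|w\|=C$. Bounding $\phi_f$ below and above by the two indicators yields
$$
\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+\frac2\rho\sum_k\lambda_k\sum_{l,r}\alpha_{l,r}\mathfrak R_{m_k}(\mathcal J^l_r)+\tau\sum_k\frac{\lambda_k}{\sqrt{m_k}}+C .
$$
By Lemma 2, $\mathfrak R_{m_k}(\mathcal J^l_r)\le2\mathfrak R_{m_k}(\mathcal G)+2\mathfrak R_{m_k}(\mathcal H^l_r)$. The weights $\alpha_{l,r}$ sum to one, so Eq. 2 follows. ∎

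**Lemma 1** (Meir and Zhang, 2003). *Let $A,u_1,v_1,\dots,u_m,v_m$ be bounded real functions on a nonempty set $\Theta$, with $|u_i(\theta)-u_i(\theta')|\le|v_i(\theta)-v_i(\theta')|$ for all $i,\theta,\theta'$. Then*
$$
\mathbb E_\sigma\sup_\theta\Big[\sum_i\sigma_iu_i(\theta)-A(\theta)\Big]\le\mathbb E_\sigma\sup_\theta\Big[\sum_i\sigma_iv_i(\theta)-A(\theta)\Big].
$$

*Proof.* Replace $u_i$ by $v_i$ one index at a time. Fix all signs except $\sigma_i$, and collect the other terms in $W(\theta)$. Then
$$
2\,\mathbb E_{\sigma_i}\sup_\theta\,[W(\theta)+\sigma_iu_i(\theta)]=\sup_{\theta,\theta'}\big[W(\theta)+W(\theta')+|u_i(\theta)-u_i(\theta')|\big],
$$
where the absolute value may be inserted because $\theta$ and $\theta'$ can be swapped. The same identity holds for $v_i$, with a right side at least as large. ∎

**Lemma 2** (see DeSalvo et al., 2015; Cortes et al., 2016). *If $\mathcal U$ and $\mathcal V$ are nonempty families of functions $\mathcal X\to[-1,1]$, then the family of products satisfies $\mathfrak R_{m_k}(\mathcal U\mathcal V)\le2\mathfrak R_{m_k}(\mathcal U)+2\mathfrak R_{m_k}(\mathcal V)$.*

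*Proof.* We follow the usual polarization argument. We have $uv=\frac14(u+v)^2-\frac14(u-v)^2$, and the maps $t\mapsto\pm t^2/4$ are $1$-Lipschitz on $[-2,2]$. Splitting the supremum and applying Lemma 1 with $A=0$ gives
$$
\mathfrak R_{m_k}(\mathcal U\mathcal V)\le\mathfrak R_{m_k}(\mathcal U+\mathcal V)+\mathfrak R_{m_k}(\mathcal U-\mathcal V).
$$
By the symmetry of the signs, each term on the right equals $\mathfrak R_{m_k}(\mathcal U)+\mathfrak R_{m_k}(\mathcal V)$. ∎
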